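\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Nn}{\mathcal{N}}
\newcommand{\ub}{\bar{u}}

\title{Self-training on Reused Samples:\\ Exact Trajectories and the Limits of Bootstrapping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Self-training usually relabels one unlabeled dataset many times, whereas the sharp analysis of Oymak and Gulcu for Gaussian mixtures needs a fresh batch in every round. We remove this requirement. With $u$ unlabeled samples in dimension $p$, we give a recursion that tracks the accuracy of any fixed number of rounds to within $O(p^{-1/2})$. We then determine its long-run behavior for every noise level, acceptance threshold and ratio $u/p$. The recursion converges, and the correlation with the optimal classifier stays within a constant factor of its initial value, from above and from below. With fresh batches, each of these two bounds can fail. The upper bound also holds non-asymptotically. It shows that self-training with $o(p)$ labels and $o(p)$ rounds is no better than guessing, however large the fixed signal-to-noise ratio and the fixed ratio $u/p$ are. Finally, for large $u/p$ we find the accuracy of the final fixed point in closed form, which gives the exact first-order price of reusing samples.
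\end{abstract}

\section{Introduction}

Self-training labels a pool of unlabeled examples with the current classifier, fits a new classifier to the confident pseudo-labels, and repeats. Its appeal is the hope that a weak initial model, trained on few labels, can bootstrap itself into a strong one.

Oymak and Gulcu \cite{OG} made this precise for a mixture of two Gaussians. Their main theorem \cite[Theorem 3.2]{OG} gives matching bounds on the accuracy after one round, provided that the current model is independent of the unlabeled data. It can be iterated if every round receives a new batch \cite[Theorem 3.3]{OG}, a scheme they call Fresh-ST. The usual scheme keeps the same batch. They call it Iterative-ST and study it only by simulation. It does visibly worse in their experiments, which they attribute to confirmation bias. What replaces their formula when samples are reused? Does the accuracy settle as the rounds go on? Can a weak model still be bootstrapped?

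\medskip
\noindent{\bf Contributions.} We answer these questions for the algorithm of \cite{OG} as it stands, with hard pseudo-labels and no correction term.

$\bullet$ {\bf Self-training with Reused Samples:} We give an exact recursion whose first step is the formula of \cite{OG} (Theorem \ref{thm:traj}). Our main result, Theorem \ref{thm:main}, shows that it converges for all parameter values. If the initial correlation with the optimal classifier is $\alpha$, all later correlations lie in $[\alpha/K,K\alpha]$, where $K$ depends on neither $\alpha$ nor the number of rounds.

$\bullet$ {\bf Algorithmic Insights: Few Label Changes Mean Little Learning:} An average pseudo-label changes $O(1)$ times during the entire run. We deduce that the squared correlation after $T$ rounds is $O(\alpha^2+T/p)$, where $T$ may grow with $p$ (Theorem \ref{thm:long}).

$\bullet$ {\bf Statistical Insights: The Price of Reuse:} For large $u/p$ we give matching bounds that hold at all late rounds, including the final fixed point, and for data-dependent initial models (Theorem \ref{thm:price}).

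\subsection{Prior Art}

Self-training on mixtures has been analyzed further with fresh batches, by the replica method \cite{Tak}, by information-theoretic bounds \cite{HYT}, and through gradient descent \cite{FZCG}. Two recent works allow reuse. Javanmard et al.\ \cite{JDEM} treat a fixed number of rounds of retraining with noisy labels. They add Onsager corrections, which cancel the self-confirmation that we study. Cui and Lu \cite{CL} treat two successive smooth convex fits on one dataset.

For a fixed number of rounds, general state evolution theorems describe first-order iterations on a reused Gaussian matrix \cite{BM,CMW}. Finite-sample versions exist for Lipschitz updates \cite{CCPV}, and asymptotic versions exist for discontinuous denoisers \cite{RTA}. Theorem \ref{thm:traj} belongs to this line. It uses Bolthausen's conditioning method \cite{Bol}, in an orthogonalized form similar to \cite{Lu}, and we claim no novelty for that method. Such theorems do not say how the recursion behaves as the number of rounds grows, which is the subject of our other results. Related dynamics and their remanent overlaps have been studied non-rigorously in statistical physics \cite{GDM}.

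Without an acceptance threshold, Iterative-ST is Lloyd's algorithm with two antipodal centers. It succeeds from a good start at large separation \cite{LZ}. Ndaoud \cite{Nda} removes the influence of each sample on its own label to obtain optimal recovery in high dimension. Lederman et al.\ \cite{Led} show that this influence can make almost every partition a fixed point of Lloyd's algorithm, when the noise is large and $p\gtrsim u^3$. Theorem \ref{thm:long} concerns $p\asymp u$ and any fixed noise level. There the algorithm does move, and it can succeed from a good start.

Bounding the overlap of a planted vector with the span of adaptive queries is an idea of Simchowitz, El Alaoui and Recht \cite{SER}. Their bounds let the overlap grow by a constant factor per query, so they are informative for $O(\log p)$ queries. Our argument loses a constant factor only after a constant fraction of the labels has changed, and so it reaches $o(p)$ rounds. We also use the standard ascent inequality for the generalized power method \cite{JNRS}, and a linearization in the spirit of Pollard's fixed-dimensional analysis of $k$-means \cite{Pol}.

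\section{Problem setup}

We write $\|\cdot\|$ for the Euclidean and operator norms and $d_H$ for the Hamming distance. The correlation of two vectors is $\rho(a,b)=a^Tb/(\|a\|\|b\|)$, and $\cot(a,b)=\rho/\sqrt{1-\rho^2}$. The standard normal density and tail are $\varphi$ and $Q$.

The rows of $X\in\R^{u\times p}$ are the unlabeled samples $x_1,\dots,x_u$. Given an acceptance threshold $\Gamma\ge0$, let
\[
\psi(z)=\mathrm{sgn}(z)\,1(|z|\ge\Gamma),\qquad \mathrm{sgn}(0)=1,
\]
applied entrywise. Starting from a unit vector $\beta_0$, Iterative-ST repeats two steps.

$\bullet$ {\bf Step 1: Relabel.} Set $s_t=\psi(X\beta_t)\in\{-1,0,1\}^u$, where $0$ marks a rejected sample.

$\bullet$ {\bf Step 2: Refit.} Set $v_{t+1}=X^Ts_t/u$ and $\beta_{t+1}=v_{t+1}/\|v_{t+1}\|$. If $v_{t+1}=0$, keep $\beta_{t+1}=\beta_t$.

\smallskip
Up to a positive scalar, this is the averaging estimator of \cite{OG}. A natural stopping time is the first round at which fewer than $k$ pseudo-labels change,
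\[
\tau(k)=\min\{t: d_H(s_t,s_{t+1})<k\}.
\]

\section{Understanding Self-Training with Reused Samples}\label{sec:reuse}

\begin{definition}[Binary Gaussian mixture]
Fix a unit vector $\mu\in\R^p$ and $\sigma>0$. The data matrix is $X=y\mu^T+\sigma W$, where $y$ is uniform on $\{-1,1\}^u$ and $W$ is an independent matrix with i.i.d.\ $\Nn(0,1)$ entries.
\end{definition}

The test error of a classifier $\beta$ is $Q(\rho(\beta,\mu)/\sigma)$, so it suffices to follow correlations. In Sections \ref{sec:reuse} and \ref{sec:algo}, we fix $\ub>0$, set $u=\lceil\ub p\rceil$, and assume that $\beta_0$ is independent of $(y,W)$. Unless stated otherwise, $c,C,K$ are positive constants that depend only on $\sigma,\Gamma,\ub$.

The main example of $\beta_0$ is the normalized average of $y_ix_i$ over $n$ separate labeled samples. This average is $\Nn(\mu,\sigma^2I/n)$. Hence $\rho(\beta_0,\mu)^2=O_\Pro(n/p)$, and $\rho(\beta_0,\mu)\to\sqrt{\bar n/(\bar n+\sigma^2)}$ in probability when $n/p\to\bar n$.

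We first recall the result of \cite{OG}. With $g\sim\Nn(0,1)$, put
\[
A(\alpha)=\E\,\psi(\alpha+\sigma g),\qquad B(\alpha)=\sigma\,\E[g\,\psi(\alpha+\sigma g)],\qquad q(\alpha)=\E\,\psi(\alpha+\sigma g)^2 .
\]
Then $B(\alpha)=\sigma\varphi(\frac{\Gamma-\alpha}{\sigma})+\sigma\varphi(\frac{\Gamma+\alpha}{\sigma})$, $A'=B/\sigma^2$ and $A(0)=0$. As $p\to\infty$, one round on a fresh batch turns correlation $\alpha$ into
\begin{equation}\label{eq:fresh}
F(\alpha)=\frac{A+\alpha B}{\sqrt{(A+\alpha B)^2+(1-\alpha^2)B^2+\sigma^2q/\ub}} .
\end{equation}
Fresh-ST follows the iterates $F^t(\alpha)$. With reuse, one has to follow the whole label history of a typical sample.

\begin{definition}[Reuse recursion]\label{def:rec}
Fix $\alpha\in[0,1]$ and put $\omega=\sigma/\sqrt{\ub}$. Let $Y$ be a uniform sign and let $G_0,G_1,\dots$ be $\Nn(0,1)$, all independent. Start from
\[
Z_0=Y+\sigma G_0,\qquad Z_1=\sigma G_1,\qquad \theta_0=(\alpha,\sqrt{1-\alpha^2}).
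\]
For $t\ge0$, set
\begin{align*}
H_t&=\sum_{k=0}^{t+1}\theta_{t,k}Z_k, & S_t&=\psi(H_t), & Z_{t+2}&=\sigma G_{t+2}+\omega\Phi_t,\\
w_{t+1}&=(\E[Z_kS_t])_{k=0}^{t+2}, & \theta_{t+1}&=w_{t+1}/\|w_{t+1}\|, & \alpha_t&=\theta_{t,0}.
\end{align*}
Here $\Phi_0,\Phi_1,\dots$ is the Gram--Schmidt orthonormalization of $S_0,S_1,\dots$ in $L^2$. Vectors are padded with zeros when needed.
\end{definition}

The recursion never degenerates. Clearly $S_0\neq0$, and $S_0,\dots,S_t$ are functions of $Y,G_0,\dots,G_{t+1}$. If they are linearly independent, then $w_{t+1,t+2}=\omega\E[\Phi_tS_t]>0$. So $S_{t+1}$ depends on the new variable $G_{t+2}$ and lies outside their span.

\begin{theorem}[Non-asymptotic trajectory]\label{thm:traj}
Fix $\alpha\in[0,1]$ and $T\ge1$. There is $C=C(\sigma,\Gamma,\ub,\alpha,T)$ such that the following holds for all $p$ and $\varepsilon>0$. If the angle between $\beta_0$ and $\mu$ is within $\varepsilon$ of $\arccos\alpha$, then with probability at least $1-Ce^{-\varepsilon^2p}$,
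\[
\max_{t\le T}|\rho(\beta_t,\mu)-\alpha_t|\le C\varepsilon .
\]
\end{theorem}

Since $w_1=(A+\alpha B,\ \sqrt{1-\alpha^2}B,\ \omega\sqrt q)$, we have $\alpha_1=F(\alpha)$, which recovers \eqref{eq:fresh}. Reuse first matters in the next round, where the score is
\[
H_1=\alpha_1Y+\sigma\sum_k\theta_{1,k}G_k+\frac{\omega^2}{\|w_1\|}S_0 .
\]
A fresh sample would see only the first two terms. The third is confirmation bias: it pushes each sample toward its previous pseudo-label.

\subsection{Iterating to convergence}

\begin{theorem}[Long-run law of Iterative-ST]\label{thm:main}
For every $\sigma>0$, $\Gamma\ge0$ and $\ub>0$ there is $K<\infty$ such that, for all $\alpha\in[0,1]$, the limit $\alpha_\infty=\lim_t\alpha_t$ exists and
\begin{equation}\label{eq:linear}
\alpha/K\ \le\ \alpha_t\ \le\ K\alpha\qquad\text{for all }0\le t\le\infty .
\end{equation}
Moreover, if $\rho(\beta_0,\mu)\to\alpha$ in probability, then for every $\eta>0$,
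\begin{equation}\label{eq:stop}
\lim_{\varepsilon\downarrow0}\ \limsup_{p\to\infty}\ \Pro\big(|\rho(\beta_{\tau(\varepsilon u)},\mu)-\alpha_\infty|>\eta\big)=0 .
\end{equation}
\end{theorem}

Fresh-ST can violate either side of \eqref{eq:linear}. Differentiating \eqref{eq:fresh} shows that $F'(0)>1$ exactly when
\[
\ub>\frac{\sigma^4\,Q(\Gamma/\sigma)}{2(1+2\sigma^2)\,\varphi(\Gamma/\sigma)^2}.
\]
Since $F$ is continuous and positive on $(0,1]$, in that case $\liminf_tF^t(\alpha)\ge c$ for every $\alpha>0$, however small. On the other hand, $F(\alpha)\le C(\sigma,\Gamma)\sqrt{\ub}\,\alpha$, so $F^t(\alpha)\to0$ when $\ub$ is small.

Thus large fresh batches bootstrap any positive correlation, and small fresh batches destroy it. Reuse does neither. For small $\ub$, Iterative-ST is strictly the better method in the long run. For large $\ub$ and small $\alpha$, it is worse by an unbounded factor.

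\section{Algorithmic Insights: Few Label Changes Mean Little Learning}\label{sec:algo}

Both sides of \eqref{eq:linear} rest on the following property of the finite-dimensional algorithm. Each changed label moves the classifier, each move increases an objective, and that objective is bounded.

\begin{lemma}[Total number of label changes]\label{lem:budget}
With probability at least $1-Ce^{-cp}$,
\[
\sum_{t\ge0}d_H(s_t,s_{t+1})\le Cu,
\qquad\text{and}\qquad
\|\beta_{t+1}-\beta_{k+1}\|^2\le \frac{C}{u}\,d_H(s_t,s_k)\quad\text{for all }k,t\ge0.
\]
In particular, $\tau(k)\le Cu/k$ for all $k>0$.
\end{lemma}

The lemma still allows many rounds with few changes each. The next theorem shows that these rounds cannot compound the signal.

\begin{theorem}[No bootstrapping]\label{thm:long}
There is $K=K(\sigma,\Gamma,\ub)$ such that the following holds for all $p$ and all integers $T\ge1$. If $\rho(\beta_0,\mu)=\alpha$, then with probability at least $1-Ke^{-T}$, every nonzero $\beta\in\mathrm{span}(\beta_0,\dots,\beta_T)$ satisfies
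\[
\rho(\beta,\mu)^2\le K\Big(\alpha^2+\frac Tp\Big).
\]
\end{theorem}

Suppose that $\beta_0$ is the average of $n=o(p)$ labeled samples, or is uniformly random. Then the test error tends to $1/2$ throughout any $o(p)$ rounds, and averaging the iterates does not help. (Increase $T$ to $\lceil\sqrt p\rceil$ if it is smaller.) The obstacle is the algorithm: for $\ub>\sigma^4$, the top right singular vector of the same matrix $X$ has a nonvanishing correlation with $\mu$ \cite{BN}.

The conclusion also holds when the algorithm is run almost to its end. Combining the theorem with Lemma \ref{lem:budget} gives, with probability tending to one,
\[
\rho(\beta_{\tau(k)},\mu)^2\le C\big(\alpha^2+1/k+p^{-1/2}\big).
\]
So a weak model stays weak if we continue until fewer than $k$ of the $u$ labels change, with $k\to\infty$ arbitrarily slowly.

\section{Statistical Insights: The Price of Reuse}\label{sec:stat}

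For a fixed initial correlation, a large enough ratio $u/p$ does lead to an accurate classifier. In this section $\ub=u/p$, and constants depend only on $\sigma$ and $\Gamma$. Write $A_1=A(1)$, $B_1=B(1)$ and $q_1=q(1)$.

\begin{theorem}[Accuracy at all late rounds]\label{thm:price}
Let $\ub\ge C$ and $0<\varepsilon<1/2$. With probability at least $1-Ce^{-c\varepsilon^2p}$, the following holds simultaneously for all $\beta_0$ with $\rho(\beta_0,\mu)\ge C\sqrt{\log\ub/\ub}$ and all $t\ge C\log\ub$:
\[
\left|\cot(\beta_t,\mu)\cdot\frac{\sigma\sqrt{q_1}}{A_1\sqrt{\ub}}-1\right|\le\varepsilon+C\ub^{-1/5}.
\]
\end{theorem}

For comparison, rearranging $F(\alpha)=\alpha$ shows that every positive fixed point of Fresh-ST satisfies $\alpha^2/(1-\alpha^2)=\ub A(A+2\alpha B)/(\sigma^2q)$. Since $A(\alpha)\ge c\alpha$, this forces $\alpha\to1$ as $\ub\to\infty$. Letting $p\to\infty$ and then $\ub\to\infty$, we obtain the following limits of $\sigma^2\cot^2/\ub$. The last column uses the noise level of the experiments in \cite{OG}.

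\begin{center}
\begin{tabular}{lcc}
Method & Limit & $\sigma=0.75,\ \Gamma=0$\\ \hline
Supervised, $u$ labels & $1$ & $1$\\
Fresh-ST, $u$ samples per round & $A_1(A_1+2B_1)/q_1$ & $\approx1.07$\\
Iterative-ST, $u$ samples in total & $A_1^2/q_1$ & $\approx0.67$
\end{tabular}
\end{center}

Reuse therefore costs exactly the factor $1+2B_1/A_1$ in batch size. By Cauchy--Schwarz, $A_1^2<q_1$. So in this regime Iterative-ST is worse than supervised learning with $u$ labels for every threshold, whereas Fresh-ST can be better, as observed numerically in \cite{OG}.

\section{Conclusions}

We extended the sharp analysis of self-training from fresh to reused samples, and found that the long-run behavior changes. Pseudo-labels change only a bounded number of times on average, so the initial correlation is neither lost nor amplified beyond a constant factor.

Two questions remain open. First, for general $\ub$ our results do not cover the exact fixed point, which is reached within $O(p)$ rounds. Equation \eqref{eq:stop} uses a vanishing tolerance, and Theorem \ref{thm:long} is informative only for $T<p/K$. A proof that $\tau(1)=o(p)$ would extend the upper bound to the fixed point. Second, our constant $K$ is very large, and its true dependence on $\sigma$ and $\ub$ is unknown. That dependence determines the dimension at which the failure to bootstrap becomes visible.

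\appendix

\section{Proofs for Section \ref{sec:reuse}}

We condition on $\beta_0$ and treat it as deterministic. We use standard concentration bounds for subgaussian sums, Gaussian norms and Gaussian operator norms \cite{Ver} without further comment. The next lemma is the usual conditioning device \cite{Bol,BM}.

\begin{lemma}[Gaussian conditioning]\label{lem:cond}
Suppose that finitely many products $We$ and $W^Tf$ have been revealed, each query vector being a function of $y$ and the earlier answers. Let $P$ and $\Pi$ project onto the spans of the vectors $e$ and $f$ respectively. Given $y$ and the answers, $(I-\Pi)W(I-P)$ has the law of $(I-\Pi)W'(I-P)$, where $W'$ is an independent copy of $W$.
\end{lemma}
\begin{proof}
Given the past, a new answer reveals one orthogonal projection of the remaining Gaussian block. The complementary projection is independent of it. The claim follows by induction.
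\end{proof}

We use two consequences. If the next query is a unit vector $f$ with $\Pi f=0$, then $(I-P)W^Tf$ is standard Gaussian on the range of $I-P$. If it is a unit vector $e$ with $Pe=0$, then $(I-\Pi)We=(I-\Pi)g$, where $g\sim\Nn(0,I_u)$ is independent of the past. To construct $g$, add an independent Gaussian vector on the range of $\Pi$.

Throughout, $f_0,f_1,\dots$ are obtained from $s_0,s_1,\dots$ by Gram--Schmidt. If $s_t$ already lies in $\mathrm{span}(f_0,\dots,f_{t-1})$, we use in its place the first coordinate vector outside that span. We write $\Pi_t$ for the projection onto $\mathrm{span}(f_0,\dots,f_t)$, so that $\Pi_ts_t=s_t$ in all cases.

\subsection{Proof of Theorem \ref{thm:traj}}

In this proof, constants may also depend on $\alpha$ and $T$. We may assume $p^{-1/2}\le\varepsilon\le c$, since the statement is otherwise trivial for large $C$. In particular $p$ is large. We use a bounded number of concentration estimates, each failing with probability at most $Ce^{-\varepsilon^2p}$.

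\medskip\noindent{\bf An exact representation.}
Let $e_0=\mu$. Choose a unit vector $e_1\perp\mu$ with $\beta_0\in\mathrm{span}(e_0,e_1)$ and $e_1^T\beta_0\ge0$. Write $z_k=Xe_k$. Then $z_0=y+\sigma g_0$ and $z_1=\sigma g_1$, with $g_0,g_1$ independent standard Gaussian vectors.

Suppose that $\beta_t=\sum_{k\le t+1}\hat\theta_{t,k}e_k$ and that $z_0,\dots,z_{t+1}$ have been revealed, so $s_t$ and $f_t$ are known. Reveal $X^Tf_t$, and write its component orthogonal to $e_0,\dots,e_{t+1}$ as $\sigma\chi_te_{t+2}$, with $\|e_{t+2}\|=1$ and $\chi_t>0$. By Lemma \ref{lem:cond}, $\chi_t^2$ is chi-squared with $p-t-2$ degrees of freedom.

For each $j\le t$ we have $X^Tf_j\in\mathrm{span}(e_0,\dots,e_{j+2})$. Hence $f_j^Tz_{t+2}=0$ for $j<t$, while $f_t^Tz_{t+2}=\sigma\chi_t$. Revealing $z_{t+2}$ gives
\[
z_{t+2}=\sigma\chi_tf_t+\sigma(I-\Pi_t)g_{t+2},\qquad v_{t+1}=\sum_{k\le t+2}\frac{z_k^Ts_t}{u}\,e_k ,
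\]
with $g_{t+2}$ independent of the past. The variables $f_j^Tg_{t+2}$ are standard normal, and $\chi_t/\sqrt u=\ub^{-1/2}+O(\varepsilon)$. Therefore
\begin{equation}\label{eq:z}
z_{t+2}=\sigma g_{t+2}+\omega\sqrt uf_t+\sum_{j\le t}O(\varepsilon)\sqrt uf_j ,
\end{equation}
where the $O(\varepsilon)$ terms are scalars.

The rows $(y_i,g_{0,i},\dots,g_{T+2,i})$ are i.i.d.\ copies of $(Y,G_0,\dots,G_{T+2})$. Put $R=1+\sum_{k\le T+2}|G_k|$. We write $R_i,H_{t,i},S_{t,i},\Phi_{t,i},Z_{k,i}$ for these functions evaluated on row $i$.

\medskip\noindent{\bf Few samples are near the threshold.}
For $j\le T$ and $\delta>0$, we claim that
\begin{equation}\label{eq:anti}
\E\big[R\cdot1(\,||H_j|-\Gamma|\le\delta R\,)\big]\le C\delta .
\end{equation}
Indeed, $H_j=aG_m+H'$ for some constant $a\ne0$, where $H'$ does not involve $G_m$. For $j\ge1$ take $m=j+1$, and for $j=0$ take $m=0$ or $m=1$. Condition on all variables except $G_m$, and let $R'=R-|G_m|$. On $G_m\in[l,l+1)$ we have $R\le R'+|l|+1$, and the event confines $G_m$ to a set of length at most $4\delta(R'+|l|+1)/|a|$. Summing over the integers $l$ against the Gaussian density gives $O(\delta R'^2)$. Taking expectations proves \eqref{eq:anti}.

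\medskip\noindent{\bf Induction.}
For increasing constants $C_t$, let
\[
D_t=\{i:\ \min_{j\le t}||H_{j,i}|-\Gamma|\le C_t\varepsilon R_i\},\qquad D_{-1}=\emptyset .
\]
We prove the following statements for $t=-1,0,\dots,T$.
\begin{itemize}
\item[(a)] $s_{j,i}=S_{j,i}$ for $j\le t$ and $i\notin D_t$.
\item[(b)] For $k\le t+2$, $|z_{k,i}|\le CR_i$ for all $i$, and $z_{k,i}=Z_{k,i}+O(\varepsilon)$ for $i\notin D_t$.
\item[(c)] $\hat\theta_{t+1}=\theta_{t+1}+O(\varepsilon)$.
\end{itemize}
They hold for $t=-1$. Assume them for $t-1$. By (b) and (c), $x_i^T\beta_t=H_{t,i}+O(\varepsilon R_i)$ outside $D_{t-1}$. This gives (a) when $C_t$ is large enough. By \eqref{eq:anti} and subgaussian concentration,
\begin{equation}\label{eq:few}
\frac1u\sum_{i\in D_t}R_i=O(\varepsilon),\qquad \frac1u\sum_{i\le u}R_i=O(1).
\end{equation}
So the Gram matrix $(s_j^Ts_k/u)_{j,k\le t}$ is within $O(\varepsilon)$ of the nonsingular matrix $(\E[S_jS_k])_{j,k\le t}$. Near a nonsingular Gram matrix, the Gram--Schmidt coefficients are Lipschitz functions of its entries. Hence, for $j\le t$, the entry $\sqrt uf_{j,i}$ is $O(1)$ for all $i$ and equals $\Phi_{j,i}+O(\varepsilon)$ outside $D_t$. With \eqref{eq:z}, this gives (b). Finally, (a), (b) and \eqref{eq:few} yield
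\[
\frac{z_k^Ts_t}{u}=\frac1u\sum_iZ_{k,i}S_{t,i}+O(\varepsilon)=w_{t+1,k}+O(\varepsilon),\qquad k\le t+2 .
\]
Since $w_{t+1}\ne0$, normalizing gives (c). The theorem follows because $\rho(\beta_t,\mu)=\hat\theta_{t,0}$. \qed

\medskip
The proof also shows that, for fixed $j,k$, if $\rho(\beta_0,\mu)\to\alpha$, then in probability
\begin{equation}\label{eq:extra}
\|\beta_j-\beta_k\|\to\|\theta_j-\theta_k\|,\qquad d_H(s_j,s_k)/u\to\Pro(S_j\ne S_k).
\end{equation}

\subsection{Proof of Theorem \ref{thm:main}}

We use Lemma \ref{lem:budget} and Theorem \ref{thm:long}, whose proofs in Appendix \ref{app:algo} do not depend on this subsection. We first show that every earlier pseudo-label reinforces itself. Put
\[
\xi_t=\sum_k\theta_{t,k}G_k,\qquad \ell_t=\theta_t^T\theta_0,\qquad \kappa=\frac{\omega^2}{1+\sigma+\omega}.
\]

\begin{lemma}[Positive memory]\label{lem:memory}
There are numbers $\kappa_{t,j}\ge0$, with $\kappa_{t,t-1}\ge\kappa$ for $t\geq1$, such that
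\begin{equation}\label{eq:memory}
H_t=\alpha_tY+\sigma\xi_t+\sum_{j<t}\kappa_{t,j}S_j .
\end{equation}
Moreover, $\ell_t\ge0$, $\alpha_t\ge\alpha\ell_t$ and $\ell_{t+1}\ge c\,\E[\xi_0S_t]$.
\end{lemma}
\begin{proof}
Let $\mathbf e=(1,0,0,\dots)$, $\iota(S)=(0,0,\E[\Phi_0S],\E[\Phi_1S],\dots)$ and $\gamma_t=(\E[G_kS_t])_{k\ge0}$. Definition \ref{def:rec} gives
\begin{equation}\label{eq:w}
w_{t+1}=\E[YS_t]\,\mathbf e+\sigma\gamma_t+\omega\,\iota(S_t).
\end{equation}
By Bessel's inequality, $\|w_{t+1}\|\le1+\sigma+\omega$. We prove by induction that
\begin{equation}\label{eq:cone}
\theta_t=a_t\mathbf e+b_t\theta_0+\omega^{-1}\sum_{j<t}\kappa_{t,j}\,\iota(S_j),
\end{equation}
with nonnegative coefficients and $\kappa_{t,t-1}\ge\kappa$. This is clear for $t=0$. It implies \eqref{eq:memory}, because $\sum_k\E[\Phi_kS_j]\Phi_k=S_j$.

Assume \eqref{eq:cone} up to time $t$. Then $\alpha_0,\dots,\alpha_t\ge0$. As $\psi$ is nondecreasing, \eqref{eq:memory} shows that $S_t$ is a coordinatewise nondecreasing function of $(Y,\xi_0,\dots,\xi_t)$. In particular, $\E[YS_t]\ge0$.

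The vectors $\theta_0,\dots,\theta_t$ are linearly independent, since $\theta_{k,k+1}>0$ for $k\ge1$. The label $S_t$ depends on $G=(G_k)$ only through its projection onto their span. Thus $\gamma_t$ lies in that span, and
\[
\gamma_t=\sum_{k\le t}\E[(G^T\theta_k^*)S_t]\,\theta_k ,
\]
where $(\theta_k^*)$ is the dual basis of the span. Moving $G$ in direction $\theta_k^*$ increases $\xi_k$ and fixes every other $\xi_j$ with $j\le t$. So, given $Y$ and the part of $G$ orthogonal to $\theta_k^*$, the label $S_t$ is nondecreasing in the centered variable $G^T\theta_k^*$. All coefficients of $\gamma_t$ above are therefore nonnegative. Substituting in \eqref{eq:w} proves \eqref{eq:cone} at time $t+1$, with $\kappa_{t+1,t}=\omega^2/\|w_{t+1}\|\ge\kappa$.

By \eqref{eq:cone}, $\ell_t=a_t\alpha+b_t\ge0$ and $\alpha_t=a_t+b_t\alpha\ge\alpha\ell_t$. Taking the inner product of \eqref{eq:w} with $\theta_0$ gives $\|w_{t+1}\|\ell_{t+1}\ge\sigma\E[\xi_0S_t]$.
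\end{proof}

No constant in the rest of the proof depends on $\alpha$.

\medskip\noindent{\bf Convergence.}
Let $\delta_t=\Pro(S_t\ne S_{t+1})$, which is positive by linear independence. Lemma \ref{lem:budget} and \eqref{eq:extra} give $\sum_t\delta_t\le C$, and $\|\theta_{t+1}-\theta_{k+1}\|^2\le C\sum_{k\le j<t}\delta_j$ for $k\le t$. Define $V_0=0$ and $V_{t+1}=4+C\sum_{j<t}\delta_j$. This sequence is increasing and bounded by a constant, and
\begin{equation}\label{eq:clock}
\|\theta_t-\theta_k\|^2\le|V_t-V_k| .
\end{equation}
So $(\theta_t)$ is Cauchy and $\alpha_\infty$ exists.

Fix $T_0$ and let $\varepsilon<\min_{t<T_0}\delta_t$. By \eqref{eq:extra} and Lemma \ref{lem:budget}, $T_0\le\tau(\varepsilon u)\le C/\varepsilon$ with probability tending to one. Theorem \ref{thm:traj} then gives
\[
|\rho(\beta_{\tau(\varepsilon u)},\mu)-\alpha_\infty|\le\sup_{t\ge T_0}|\alpha_t-\alpha_\infty|+o_\Pro(1).
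\]
Taking $T_0$ large proves \eqref{eq:stop}.

\medskip\noindent{\bf Upper bound.}
Apply Theorem \ref{thm:long} with $T=\lceil\sqrt p\rceil$ and let $p\to\infty$. By Theorem \ref{thm:traj}, $\alpha_t^2\le C\alpha^2$ for every $t$.

\medskip\noindent{\bf Lower bound.}
By Lemma \ref{lem:memory}, it suffices to show $\inf_t\ell_t\ge c$. The idea is that a sample with a very confident initial score has a fixed chance of remembering it.

Put $\xi_k'=\xi_k-\ell_k\xi_0$ and $J_k=\alpha_kY+\sigma\xi_k'$. The process $J$ is independent of $\xi_0\sim\Nn(0,1)$, and
\begin{equation}\label{eq:HJ}
H_k=\sigma\ell_k\xi_0+J_k+\sum_{j<k}\kappa_{k,j}S_j .
\end{equation}
By \eqref{eq:clock}, $\E(\xi_j'-\xi_k')^2$ and $(\alpha_j-\alpha_k)^2$ are both at most $|V_j-V_k|$. The Sudakov--Fernique inequality \cite{Ver} says that, of two centered Gaussian processes, the one with smaller $L^2$ increments has the smaller expected supremum. Compare $\xi'$ with Brownian motion sampled at the times $V_k$. If $\mathcal T$ is a set of times whose values $V_k$ lie in an interval of length $h$, we obtain
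\begin{equation}\label{eq:osc}
\E\sup_{j,k\in\mathcal T}|J_j-J_k|\le(1+2\sigma)\sqrt h .
\end{equation}
Since $|J_0|\le1$, it follows that $\E\sup_k|J_k|\le C$.

If $\ell_k<1/2$, then $\xi_k'$ has variance in $[3/4,1]$. In that case $J_k$ lies in the middle third of $(\Gamma-\kappa,\Gamma)$ with probability at least some constant $\pi_0\in(0,1)$. By Markov's inequality, we can choose constants $M$ and $h$ such that each of the events
\[
\sup_k|J_k|>M\qquad\text{and}\qquad \sup_{j,k\in\mathcal T}|J_j-J_k|\ge\kappa/3
\]
has probability at most $\pi_0/4$, for every $\mathcal T$ as in \eqref{eq:osc}.

Partition the times into blocks $\mathcal T_m=\{k: mh\le V_k<(m+1)h\}$. All nonempty blocks have $m\le C$. Let $\lambda_m$ be the minimum of $1/2$ and the infimum of $\ell_k$ over the blocks before $\mathcal T_m$, so that $\lambda_0=1/2$.

Suppose that $\lambda_m>0$, and fix $t\in\mathcal T_0\cup\dots\cup\mathcal T_m$. Call a time $k\le t$ \emph{weak} if $\ell_k<\lambda_m$. All weak times lie in $\mathcal T_m$, and time $0$ is not weak. By the choice of $M$ and $h$, the event
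\[
\mathcal A=\Big\{\sup_k|J_k|\le M,\ \text{ and }\ \Gamma-\kappa<J_k<\Gamma\text{ at every weak time }k\Big\}
\]
has probability at least $\pi_0/2$. Put $L=(M+\Gamma+1)/(\sigma\lambda_m)$. On $\mathcal A$, induction on $k$ in \eqref{eq:HJ} gives two facts.
\begin{itemize}
\item If $\xi_0\ge L$, then $S_k=1$ for all $k\le t$. Indeed, $H_k\ge J_k+\kappa>\Gamma$ at weak times, and $H_k\ge\Gamma+1$ at other times.
\item If $\xi_0\le-L$, then $S_k\le0$ for all $k\le t$. Indeed, $H_k\le J_k<\Gamma$ at weak times, and $H_k\le-\Gamma-1$ at other times.
\end{itemize}
Given $J$, write $S_t(x)$ for the label when $\xi_0=x$. It is nondecreasing in $x$, so
\[
\E[\xi_0S_t]=\E\int_0^\infty x\,\big(S_t(x)-S_t(-x)\big)\varphi(x)\,dx\ \ge\ \Pro(\mathcal A)\,\varphi(L).
\]
By Lemma \ref{lem:memory}, $\ell_{t+1}\ge c\,\varphi(C/\lambda_m)$. Every nonzero time in $\mathcal T_m$ equals $t+1$ for such a $t$, and $\ell_0=1$. Hence
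\[
\lambda_{m+1}\ge\min\{\lambda_m,\ c\,\varphi(C/\lambda_m)\}.
\]
Iterating this a bounded number of times gives $\inf_t\ell_t\ge c$. \qed

\section{Proofs for Section \ref{sec:algo}}\label{app:algo}

\subsection{Proof of Lemma \ref{lem:budget}}

We may assume that $p$ is large. We work on the event $\|W\|,\|X\|\le C\sqrt u$.

\medskip\noindent{\bf The squared steps have a bounded sum.}
The convex function $\mathcal E(\beta)=\frac1u\sum_i(|x_i^T\beta|-\Gamma)_+$ has subgradient $v_{t+1}$ at $\beta_t$. Therefore
\[
\mathcal E(\beta_{t+1})-\mathcal E(\beta_t)\ge v_{t+1}^T(\beta_{t+1}-\beta_t)=\tfrac12\|v_{t+1}\|\,\|\beta_{t+1}-\beta_t\|^2 .
\]
Also $\|v_{t+1}\|\ge v_{t+1}^T\beta_t\ge\mathcal E(\beta_t)\ge\mathcal E(\beta_0)$. Jensen's inequality over $y$ gives $\E\,\mathcal E(\beta_0)\ge\E(\sigma|g|-\Gamma)_+>0$, so $\mathcal E(\beta_0)\ge c$ with probability at least $1-Ce^{-cp}$. On the unit sphere, $\mathcal E\le\|X\|/\sqrt u\le C$. Thus
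\begin{equation}\label{eq:steps}
\inf_{t\ge1}\|v_t\|\ge c,\qquad\sum_t\|\beta_{t+1}-\beta_t\|^2\le C .
\end{equation}
The second claim of the lemma follows, since
\[
\|\beta_{t+1}-\beta_{k+1}\|\le\frac{2\|v_{t+1}-v_{k+1}\|}{\|v_{t+1}\|}\le\frac{C\|s_t-s_k\|}{\sqrt u}.
\]

\noindent{\bf Every label change moves the classifier.}
Fix a plane in $\R^u$ with orthonormal basis $O\in\R^{u\times2}$. The part of $X^TO$ orthogonal to $\mu$ is $\sigma$ times a $(p-1)\times2$ standard Gaussian matrix. By Gram--Schmidt, the product of the two singular values of that Gaussian matrix is a product of chi variables with $p-1$ and $p-2$ degrees of freedom. The larger singular value is at most $\|W\|$.

A chi variable with $m$ degrees of freedom is below $a\sqrt m$ with probability at most $(a\sqrt e)^m$. Choose the constant $a$ small enough for a union bound over $9^u$ planes. Then, with probability at least $1-Ce^{-cp}$,
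\[
\|X^Tz\|\ge c\sqrt u\,\|z\|\quad\text{whenever $z$ is a linear combination of two vectors in }\{-1,0,1\}^u .
\]
Take $z=s_{t+1}/\|X^Ts_{t+1}\|-s_t/\|X^Ts_t\|$, so that $X^Tz=\beta_{t+2}-\beta_{t+1}$. Both denominators are at most $Cu$. Where $s_t$ and $s_{t+1}$ differ, either their signs are opposite or exactly one is zero, so $|z_i|\ge c/u$. Hence
\[
\|\beta_{t+2}-\beta_{t+1}\|^2\ge c\,d_H(s_t,s_{t+1})/u .
\]
Summing over $t$ and using \eqref{eq:steps} finishes the proof. \qed

\subsection{Proof of Theorem \ref{thm:long}}

We may assume $|\alpha|<1$ and $T\le c_0p$ for a small constant $c_0$, since the claim is otherwise trivial for large $K$.

We use one elementary bound. Suppose that $x$ has independent coordinates with $\E e^{ax_i}\le e^{a^2\nu/2}$ for all real $a$, and that $\Pi$ is a fixed projection of rank $r$. With $g$ an independent standard Gaussian vector,
\begin{equation}\label{eq:subg}
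\E\exp\frac{\|\Pi x\|^2}{4\nu}=\E\exp\frac{g^T\Pi x}{\sqrt{2\nu}}\le\E\exp\frac{\|\Pi g\|^2}{4}=2^{r/2}.
\end{equation}

\noindent{\bf Step 1: What the algorithm observes.}
We now build a basis that does not contain $\mu$. Let $e_0=\beta_0$, and let $P_t$ project onto $\mathrm{span}(e_0,\dots,e_t)$. Define $r_{t+1}>0$ and the unit vector $e_{t+1}$ by
\[
(I-P_t)X^Tf_t=r_{t+1}e_{t+1}.
\]
Then $\beta_t\in\mathrm{span}(e_0,\dots,e_t)$. Put $m_t=\mu^Te_t$ and $I_t=\sum_{k\le t}m_k^2=\|P_t\mu\|^2$. We have $I_0=\alpha^2$, and it suffices to bound $I_T$.

Reveal $Xe_0,X^Tf_0,Xe_1,\dots$ in this order. By Lemma \ref{lem:cond}, $r_{t+1}e_{t+1}$ equals $(y^Tf_t)(I-P_t)\mu$ plus $\sigma$ times a standard Gaussian vector on the range of $I-P_t$. Its coordinate along the direction of $(I-P_t)\mu$ is
\[
\zeta_t=\sqrt{1-I_t}\;y^Tf_t+\sigma N_t,
\]
and the remainder has norm $\sigma\chi_t$. Here $N_t\sim\Nn(0,1)$, $\chi_t^2$ is chi-squared with $p-t-2$ degrees of freedom, and the two are independent of each other and of the past. Thus
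\begin{equation}\label{eq:m}
r_{t+1}^2=\zeta_t^2+\sigma^2\chi_t^2,\qquad m_{t+1}=\sqrt{1-I_t}\;\zeta_t/r_{t+1},
\end{equation}
and $I_{t+1}<1$ almost surely.

Since $X^Tf_j\in\mathrm{span}(e_0,\dots,e_{j+1})$, we have $\Pi_tXe_{t+1}=r_{t+1}f_t$. Lemma \ref{lem:cond} then gives
\[
Xe_0=o_0,\qquad Xe_{t+1}=r_{t+1}f_t+(I-\Pi_t)o_{t+1},\qquad\text{where } o_k=m_ky+\sigma g_k
\]
and each $g_k\sim\Nn(0,I_u)$ is independent of the past. The coordinates of $v_{t+1}$ are $(Xe_k)^Ts_t/u$ for $k\le t+1$. By induction, $s_t$ and $f_t$ are functions of $o_0,\dots,o_t$ and $r_1,\dots,r_t$ alone.

Put $\Xi_t=\sum_{j\le t}\zeta_j^2$. With probability at least $1-Ce^{-T}$, we have $\sum_{j<T}N_j^2\le CT$ and $\min_{j<T}\chi_j^2\ge p/2$. On this event, for all $t<T$,
\begin{equation}\label{eq:two}
\Xi_t\le2\|\Pi_ty\|^2+CT,\qquad I_{t+1}\le\alpha^2+\frac{2\,\Xi_t}{\sigma^2p}.
\end{equation}

\noindent{\bf Step 2: A change of measure.}
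Step 1 describes the law of the sequence $y,o_0,(\zeta_0,\chi_0),o_1,\dots$ through its successive conditional laws. Let $\tilde\Pro$ be the law obtained by drawing each $\zeta_j$ from $\Nn(0,\lambda)$, independently of the past, and keeping all other conditional laws. The constant $\lambda$ is chosen below. For the variables up to $o_t$, with $t<T$, comparing Gaussian densities gives
\[
\frac{d\Pro}{d\tilde\Pro}\le\Big(\frac{\sqrt\lambda}{\sigma}\Big)^t\exp\Big(\frac1{2\lambda}\sum_{j<t}\zeta_j^2\Big).
\]
Let $U$ be any function of these variables. Then $\E\exp(U-\Xi_t/(2\lambda))\le(\sqrt\lambda/\sigma)^t\,\tilde\E e^U$. By Markov's inequality, with $\Pro$-probability at least $1-e^{-3T}$,
\begin{equation}\label{eq:transfer}
U\le\log\tilde\E e^U+\frac{\Xi_t}{2\lambda}+C_\lambda T .
\end{equation}

Under $\tilde\Pro$, the scalars $(\zeta_j,\chi_j)_j$ are independent of $(y,g_0,g_1,\dots)$. By \eqref{eq:m}, they determine all $m_j$ and $r_j$. Condition on them. The rows $(y_i,o_{0,i},o_{1,i},\dots)$ are then i.i.d., and the conditional mean of $y$ given $o_0,\dots,o_t$ is
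\[
\hat y_t=\tanh\Big(\sigma^{-2}\sum_{j\le t}m_jo_j\Big).
\]
We use this formula to define $\hat y_t$ under $\Pro$ as well. Under the conditioned law $\tilde\Pro$, three facts hold for $k\le t$, with a constant $C_0=C_0(\sigma)$.
\begin{itemize}
\item Given $o_0,\dots,o_t$, the coordinates of $y-\hat y_t$ are independent, centered, and lie in intervals of length $2$. So \eqref{eq:subg} applies with $\nu=1$.
\item Given $o_0,\dots,o_k$, the coordinates of $\hat y_t-\hat y_k$ are independent and centered. Since $\tanh$ is $1$-Lipschitz, each is bounded in absolute value by $\sigma^{-2}I_t+\sigma^{-1}\sqrt{I_t}\,|N|$ for a standard normal $N$. As $I_t\le1$, \eqref{eq:subg} applies with $\nu=C_0I_t$.
\item For the same reason, \eqref{eq:subg} applies to $\hat y_k$ with $\nu=C_0I_k$, without conditioning on any $o_j$.
\end{itemize}

\noindent{\bf Step 3: A stretch with few label changes.}
Fix $\eta\in(0,1)$. For $D\subset\{1,\dots,u\}$, let $\Pi_{k,D}$ project onto the span of $f_0,\dots,f_k$ and the coordinate vectors indexed by $D$. For fixed $D$, this projection is determined by the scalars and $o_0,\dots,o_k$. For $k\le t<T$ define
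\[
U_1=\frac{\|\Pi_t(y-\hat y_t)\|^2}{4},\qquad
U_2=\max_{|D|\le\eta u}\frac{\|\Pi_{k,D}(\hat y_t-\hat y_k)\|^2}{4C_0I_t},\qquad
U_3=\frac{\|\hat y_k\|^2}{4C_0I_k},
\]
with $0/0=0$. There are at most $(e/\eta)^{\eta u}$ sets $D$. Writing $\eta'=\eta\log(e/\eta)$, the three facts give
\[
\log\tilde\E e^{U_1}\le T,\qquad\log\tilde\E e^{U_2}\le T+2\eta'u,\qquad\log\tilde\E e^{U_3}\le u .
\]
With probability at least $1-3T^2e^{-3T}$, the bound \eqref{eq:transfer} holds for all these variables and all $k\le t<T$.

Let $n_t=\sum_{j<t}(1+d_H(s_j,s_{j+1}))$, and suppose that $n_t-n_k\le\eta u$. Let $D$ contain the samples whose label changes between times $k$ and $t$, together with any coordinates substituted in Gram--Schmidt at times $k+1,\dots,t$. Then $|D|\le\eta u$, and the range of $\Pi_t$ lies in that of $\Pi_{k,D}$. Hence
\[
\|\Pi_ty\|\le\|\Pi_t(y-\hat y_t)\|+\|\Pi_{k,D}(\hat y_t-\hat y_k)\|+\|\hat y_k\| .
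\]
Square this, and use \eqref{eq:transfer} and $I_k\le I_t\le1$. We get
\[
\|\Pi_ty\|^2\le C_1\big(uI_k+\eta'uI_t+\Xi_t/\lambda\big)+C_\lambda T,
\]
where $C_1$ depends only on $\sigma$.

Choose $\lambda=4C_1$. The first inequality in \eqref{eq:two} then gives $\Xi_t\le4C_1u(I_k+\eta'I_t)+CT$. The second gives
\[
I_{t+1}\le\alpha^2+\frac{8C_1u}{\sigma^2p}\,(I_k+\eta'I_t)+\frac{CT}{p}.
\]
Choose the constant $\eta$ so that the coefficient of $I_t$ is at most $1/2$. Since $\alpha^2\le I_k$ and $I_t\le I_{t+1}$, we conclude that
\begin{equation}\label{eq:epoch}
I_{t+1}\le C\,(I_k+T/p)\qquad\text{whenever }k\le t<T\text{ and }n_t-n_k\le\eta u .
\end{equation}

\noindent{\bf Step 4: Chaining the stretches.}
By Lemma \ref{lem:budget}, $n_T\le Cu$ except with probability $Ce^{-cp}\le Ce^{-T}$. Group the times $0,\dots,T-1$ by the value of $\lfloor n_t/(\eta u)\rfloor$. This gives at most $1+C/\eta$ intervals. Apply \eqref{eq:epoch} to each, with $k$ its first time and $t$ its last. From the start of one interval to the start of the next, $I+T/p$ grows by at most a constant factor. Therefore $I_T\le K(\alpha^2+T/p)$. The total failure probability is at most $Ke^{-T}$. \qed

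\section{Proofs for Section \ref{sec:stat}}

Here constants depend only on $\sigma$ and $\Gamma$, and $\ub$ is large. For a unit vector $\beta$, put $v(\beta)=X^T\psi(X\beta)/u$ and $\Delta(\beta)=v(\beta)-\E v(\beta)$. Let $\gamma=\log\ub/\ub$.

\begin{lemma}[Uniform deviations]\label{lem:unif}
With probability at least $1-Ce^{-p}$, every unit vector $\beta$ satisfies $\|\Delta(\beta)\|\le C\sqrt\gamma$. On the same event, if $\sqrt\gamma\le r\le1/2$ and $\|\beta-\mu\|\le r$, then
\[
\|\Delta(\beta)-\Delta(\mu)\|\le C\sqrt{\gamma r\log\ub}.
\]
\end{lemma}
\begin{proof}
Let $\mathsf P$ be the law of one sample and $\mathsf P_u$ the empirical law. We use the relative Vapnik--Chervonenkis inequality \cite[Theorem 5.1]{BBL}. For a class of sets with growth function $\mathcal S$, with probability at least $1-2\delta$, every set $E$ in the class satisfies
\[
|\mathsf P_uE-\mathsf PE|\le2\sqrt{\max(\mathsf PE,\mathsf P_uE)\,\log(4\mathcal S(2u)/\delta)/u}.
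\]
For intersections of at most three half-spaces, Sauer's lemma gives $\log\mathcal S(2u)\le Cp\log\ub$. Taking $\delta=e^{-p}$, all such sets satisfy
\begin{equation}\label{eq:vc}
|\mathsf P_uE-\mathsf PE|\le C(\sqrt{\gamma\,\mathsf PE}+\gamma).
\end{equation}

Choose $L=C\sqrt{\log\ub}$ so that $\mathsf P(a^Tx>L)$ and $\mathsf P(a^Tx-L)_+$ are at most $\gamma$ for all unit vectors $a$. By \eqref{eq:vc}, at most $C\gamma u$ samples have $a^Tx_i>L$. A union bound over subsets shows that, with probability at least $1-e^{-p}$, every submatrix of $X$ with that many rows has squared norm at most $C\gamma u\log\ub$. Cauchy--Schwarz then gives $\mathsf P_u(a^Tx-L)_+\le CL\gamma$ for all unit $a$.

Let $E$ be an intersection of at most two half-spaces. Write
\[
(a^Tx)_+=\int_0^L1(a^Tx>z)\,dz+(a^Tx-L)_+ .
\]
Apply \eqref{eq:vc} to $E\cap\{a^Tx>z\}$, whose probability is at most $\min(\mathsf PE,Ce^{-cz^2})$. Do the same for $-a$ and take the supremum over $a$. This gives
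\begin{equation}\label{eq:vec}
\|(\mathsf P_u-\mathsf P)[1_E\,x]\|\le C\sqrt\gamma\,\min(1,L\sqrt{\mathsf PE})+CL\gamma .
\end{equation}
The first claim follows, because $\psi(\beta^Tx)$ is a difference of two half-space indicators.

For the second claim, $\psi(\beta^Tx)-\psi(\mu^Tx)$ is a signed sum of four indicators of intersections of two half-spaces. On each of these sets,
\[
||\mu^Tx|-\Gamma|\le|(\beta-\mu)^Tx|\le r(|\mu^Tx|+\sigma|g|),
\]
where $g$ is standard normal and independent of $\mu^Tx$. As $r\le1/2$, this implies $||\mu^Tx|-\Gamma|\le2r(\Gamma+\sigma|g|)$. The density of $\mu^Tx$ is bounded, so each set has probability at most $Cr$. Now apply \eqref{eq:vec}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:price}}

Work on the event of Lemma \ref{lem:unif}, and let $\delta=C\sqrt\gamma$ be its bound on $\|\Delta\|$. For a unit vector $\beta$ with $a=\mu^T\beta$, splitting the noise along $\beta$ gives
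\[
\E v(\beta)=A(a)\mu+B(a)\beta .
\]
On $[0,1]$, the functions $A$ and $B$ are Lipschitz, $c\le B\le C$, and $A(a)\ge ca$. Let $P^\perp=I-\mu\mu^T$.

\medskip\noindent{\bf Reaching a neighborhood of $\mu$.}
Suppose that $a\ge C_2\delta$ for a large constant $C_2$, and let $b=\sqrt{1-a^2}$. Then
\[
\mu^Tv(\beta)\ge A(a)+aB(a)-\delta\ge(1+c)\,aB(a),\qquad\|P^\perp v(\beta)\|\le bB(a)+\delta .
\]
Consider the tangent $b/a$ of the angle to $\mu$. If $b\ge C_2\delta$, one round multiplies it by at most $1-c$. If $b<C_2\delta$, its next value is at most $C\delta$. In both cases the next iterate again has correlation at least $C_2\delta$, because $\delta$ is small. The initial tangent is at most $1/\delta$. Hence $\|\beta_t-\mu\|\le C\delta$ for all $t\ge C\log\ub$.

\medskip\noindent{\bf The local recursion.}
Let $h_t=P^\perp\beta_t$ and $\xi=P^\perp v(\mu)=P^\perp\Delta(\mu)$. Apply Lemma \ref{lem:unif} with $r=C\delta$, and note that $\gamma^{3/4}\sqrt{\log\ub}$ and $\delta^2$ are both $O(\ub^{-7/10})$. For $t\ge C\log\ub$ we obtain
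\[
P^\perp v(\beta_t)=B_1h_t+\xi+O(\ub^{-7/10}),\qquad\|v(\beta_t)\|=A_1+B_1+O(\delta).
\]
Since $h_t$ and $\xi$ have norm $O(\delta)$,
\[
h_{t+1}=\frac{B_1h_t+\xi}{A_1+B_1}+O(\ub^{-7/10}).
\]
The affine map on the right has contraction factor $B_1/(A_1+B_1)<1$ and fixed point $\xi/A_1$. After another $C\log\ub$ rounds, and at all later times,
\[
h_t=\xi/A_1+O(\ub^{-7/10}).
\]

Finally, $X\mu$ is independent of $WP^\perp$. So $\|\xi\|=\sigma\|\psi(X\mu)\|\,\chi/u$, where $\chi^2$ is chi-squared with $p-1$ degrees of freedom and $\|\psi(X\mu)\|^2$ is binomial with mean $q_1u$. With probability at least $1-Ce^{-c\varepsilon^2p}$, the norm $\|\xi\|$ is within a factor $1\pm\varepsilon/2$ of $\sigma\sqrt{q_1/\ub}$. Substituting in $\cot(\beta_t,\mu)=\sqrt{1-\|h_t\|^2}/\|h_t\|$ proves the theorem. \qed

\end{document}
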